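# SHARP CONDITIONS FOR THE ALMOST COMPLETE RATE OF RELATIVE ERROR REGRESSION UNDER η-WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel relative error regression estimator for stationary η-weakly dependent data with covariates in $\mathbb R^d$. Under local conditions on the marginal and pair laws, and for bandwidths with $nh_n^d$ nondecreasing and $nh_n^d/\ln n\to\infty$, we determine when the uniform almost complete rate $\sqrt{\ln n/(nh_n^d)}$ holds for every process of a given class. If $\eta_k=O(k^{-\theta})$, $\theta>3$, and $P(Y^{-2}>t)=O(t^{-s})$, $s>2$, the necessary and sufficient condition is $\sum_n n(nh_n^d\ln n)^{-p/2}<\infty$, where $p=s(\theta+1)/(s+\theta)$. For geometric dependence and an exponential moment of $Y^{-2}$, it is $\liminf nh_n^d/\ln^3n>0$, in place of the condition $nh_n^{6+\xi}\to\infty$ known for $d=1$. Under slightly stronger assumptions we also find the exact constant.

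*2020 Mathematics Subject Classification.* Primary 62G08; Secondary 62M10, 60F10.

*Key words and phrases.* Almost complete convergence, η-dependence, exact constant, relative error regression, uniform convergence.

## 1. Introduction

When a response $Y$ is positive, a prediction can be judged by its error relative to $Y$. Park and Stefanski [15] showed that the mean squared relative error given $X=x$ is minimized by
$$r(x)=\frac{E(Y^{-1}\mid X=x)}{E(Y^{-2}\mid X=x)}.$$
Jones et al. [12] studied a kernel estimator of $r$ for independent data. It was later considered under association [14] and under strong mixing with censoring [4].

Djeniba, Leulmi and Mezhoud [6] treated the η-weak dependence of Doukhan and Louhichi [7], using the Bernstein inequality of [8]. They obtained the pointwise and uniform almost complete rate $h_n^m+\sqrt{\ln n/(nh_n)}$ for $d=1$, geometric coefficients and $nh_n^{6+\xi}\to\infty$. Their proof uses an exponential moment of $Y^{-2}$. The bandwidth condition excludes the usual choice $h_n=n^{-1/5}$.

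Classical regression under weak dependence was studied in [2]. For density estimation, the uniform rates of Ragache and Wintenberger [16] lose a power of $\ln n$ when $\eta_k$ is geometric and a power of $n$ when it is polynomial. Under strong mixing, see [10] for rates with polynomial coefficients and [1] for bounds uniform in the bandwidth. Exact almost sure constants are known for independent data [9], and limit laws of the maximal deviation for causal Bernoulli shifts [13].

We improve the theorems of [6] in three ways, under the hypotheses of Section 3.

- We obtain their rate in any dimension, allowing polynomial dependence and polynomial tails (Theorem 3.1).
- Under additional continuity and nondegeneracy, and a marginally stronger bandwidth condition for light tails, we find the exact constant (Theorem 3.5).
- We show that our bandwidth condition is necessary, in the worst case, for the uniform rate on a set with interior (Theorem 3.6).

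The main tool is Lemma 5.3. Its deviation bound contains neither the Lipschitz constant of the rescaled kernel nor the number of evaluation points. The exponent $p$ and the truncation level are those of Rio's Fuk–Nagaev inequality for strongly mixing sequences [17, Chapter 6]. Reducing one large deviation to two separated ones is an idea from the maximal inequalities of Hoffmann-Jørgensen [11] and Billingsley [3]. We combine it with a smoothing of the summands that changes with the time scale.

Section 2 gives the definitions, Section 3 the results, and Section 4 examples. The Appendix contains three technical lemmas.

## 2. Definition and estimation

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times(0,\infty)$, with each $Z_i$ distributed as $Z=(X,Y)$. It is *η-weakly dependent* if there is a sequence $\eta_k\downarrow0$ such that
$$\big|\mathrm{Cov}\big(\varphi_1(Z_{s_1},\dots,Z_{s_u}),\varphi_2(Z_{t_1},\dots,Z_{t_{u'}})\big)\big|\le\big(u\|\varphi_2\|_\infty\mathrm{Lip}\,\varphi_1+u'\|\varphi_1\|_\infty\mathrm{Lip}\,\varphi_2\big)\eta_k\tag{2.1}$$
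whenever $\max s_i+k\le\min t_i$ and $\varphi_1,\varphi_2$ are bounded and Lipschitz for the $\ell^1$ norm. Distances in $\mathbb R^d$ are otherwise measured in the maximum norm.

Let $f_X$ be the density of $X$, and put $g_l=f_X\,E(Y^{-l}\mid X=\cdot)$, so that $r=g_1/g_2$. With $h=h_n$, define
$$\widehat g_l(x)=\frac1{nh^d}\sum_{i=1}^nY_i^{-l}K\Big(\frac{x-X_i}h\Big),\qquad \widehat r=\frac{\widehat g_1}{\widehat g_2},\qquad r_n=\frac{E\widehat g_1}{E\widehat g_2},$$
with $\widehat r=0$ where $\widehat g_2=0$. We set
$$v=h^d,\qquad \lambda=\lambda_n=\sqrt{nv\ln n},\qquad a_n=\frac\lambda{nv}=\sqrt{\frac{\ln n}{nh^d}}.$$
The notation $W_n=O_{a.co}(a_n)$ means that $\sum_nP(|W_n|>Ma_n)<\infty$ for some $M$.

## 3. Main results

### 3.1. Pointwise and uniform almost complete convergence

Let $\mathcal S\subset\mathbb R^d$ be compact and nonempty, and let $\mathcal O$ be a bounded open neighbourhood of $\mathcal S$. The pointwise case is $\mathcal S=\{x\}$.

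**(H1)** The sequence is η-weakly dependent and belongs to one of three regimes.

- **(P)** $\eta_k=O(k^{-\theta})$ and $P(Y^{-2}>t)=O(t^{-s})$, with $\theta>3$ and $2<s\le\infty$. Put $p=s(\theta+1)/(s+\theta)$. The value $s=\infty$ means that $1/Y$ is bounded, and then $p=\theta+1$.
- **(G)** $\eta_k=O(e^{-ak})$ and $P(Y^{-2}>t)=O(t^{-s})$, with $a>0$ and $2<s<\infty$.
- **(E)** $\eta_k=O(e^{-ak})$ and $E\exp(Y^{-2/\beta})<\infty$, with $a>0$ and $\beta\ge0$. The value $\beta=0$ means that $1/Y$ is bounded.

**(H2)** $f_X$ and $g_4$ are bounded on $\mathcal O$. At every point of $\mathcal S$, $g_1$ and $g_2$ are continuous and $g_2>0$.

**(H3)** $h_n\to0$, $nh_n^d/\ln n\to\infty$, and $nh_n^d$ is eventually nondecreasing.

**(H4)** $K$ is Lipschitz, is supported in $[-1,1]^d$, and has integral one.

**(H5)** For all $k\ge1$ and all Borel sets $B\subset\mathcal O$,
$$E[\Omega_0\Omega_k;\,X_0\in B,\,X_k\in B]\le C|B|^2.$$
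Here $|B|$ is the volume of $B$, $\Omega_i=1+Y_i^{-2}$ in regime (P), and $\Omega_i=1$ otherwise.

**(H6)** According to the regime,
$$\text{(P)}\ \sum_nn\lambda_n^{-p}<\infty,\qquad\text{(G)}\ \sum_nn\lambda_n^{-s}(\ln\lambda_n)^{s-1}<\infty,\qquad\text{(E)}\ \liminf_n\frac{nh_n^d}{(\ln n)^{1+2\beta}}>0.$$

**(H7)** $g_1,g_2$ are $m$ times continuously differentiable on $\mathcal O$, and the moments of $K$ of orders $1,\dots,m-1$ vanish.

The setting of [6] is regime (E) with $d=\beta=1$. In that regime, monotonicity in (H3) is used only for necessity. In (G) and (E), hypothesis (H5) holds when the pair densities are uniformly bounded on $\mathcal O^2$. The corresponding hypothesis of [6] is stated for lag one, but it is used at all lags in their Lemma 5.1. The weighted form in (P) is of the kind used in [10]. The kernel may change sign.

**Theorem 3.1.** *Under (H1)–(H6),*
$$\sup_{x\in\mathcal S}|\widehat r(x)-r_n(x)|=O_{a.co}(a_n),$$
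*and $\sup_{\mathcal S}|\widehat r-r|\to0$ almost completely. If (H7) also holds, then*
$$\sup_{x\in\mathcal S}|\widehat r(x)-r(x)|=O(h_n^m)+O_{a.co}\Big(\sqrt{\frac{\ln n}{nh_n^d}}\Big).$$

We first fix the notation of the proofs. The constants $C,c$ do not depend on $n$, and inequalities are meant for large $n$. Put $\mu=\ln n/\lambda$.

In regime (E), call $n$ *narrow* if $v\le n^{-1/2}$, and treat the remaining $n$ as belonging to regime (G) with $s=10$. Every $n$ that is not narrow is called *wide*. Define a truncation level $b$, a rate $\psi=\psi_n$ and an exponent $q$ as follows.

| | $b$ | $\psi$ | $q$ |
|---|---|---|---|
| (P) | $\lambda^{\theta/(s+\theta)}$ | $\lambda^{-p}$ | $\theta+1$ |
| (G) | $\lambda$ | $\lambda^{-s}(\ln\lambda)^{s-1}$ | $s$ |
| narrow | $(10\ln n)^\beta$ | $n^{-3}$ | not used |

When $s=\infty$ or $\beta=0$, the entry for $b$ in the first or last row is replaced by a constant bound for $1+Y^{-2}$. We have
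$$\sum_nn\psi_n<\infty,\qquad\psi_n\le Cn^{-2},\qquad E[Y^{-2l};Y^{-2}>b]\le C\lambda^l\psi\quad(l=1,2).\tag{3.1}$$
In (E) these bounds are direct. In (P) and (G), the second follows from the first by monotonicity, and the third by integrating the tail.

For wide $n$, it follows that $\lambda\ge cn^{2/q}$. Since $\lambda^2\le n\ln n$, hypothesis (H6) forces $s>4$ in (G). In (P) it forces $p\ge4$, that is, $(s-4)(\theta-3)\ge12$. For narrow $n$, it says that $\mu b\le C$.

Fix a large constant $C_0$. For $x\in\mathcal S$ and $\alpha\in[-C_0,C_0]^2$, put
$$\xi_{x,\alpha}(u,y)=(\alpha_1y^{-1}+\alpha_2y^{-2})K\Big(\frac{x-u}h\Big),\qquad\bar\xi_{x,\alpha}(u,y)=\xi_{x,\alpha}(u,y\vee b^{-1/2}).$$
Let $\mathcal K_1$ be the set of the functions $\bar\xi_{x,\alpha}$, and let $\mathcal K=\mathcal K_1+\mathcal K_1$. Each $\phi\in\mathcal K$ is bounded by $Cb$ and has Lipschitz constant at most $\Lambda=Cb^{3/2}/v$. It vanishes unless $u\in B$, where $B=B_\phi$ is a union of two cubes of side $2h$.

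We say that $\phi$ has *size* $\omega$ if $|\phi|\le C\omega(1+y^{-2}\wedge b)$. Every element of $\mathcal K$ has size $1$. The difference $\bar\xi_{x,\alpha}-\bar\xi_{x',\alpha'}$ has size $\omega$ if $|x-x'|\le\omega h$ and $|\alpha-\alpha'|\le\omega$.

We write $E\phi=E\phi(Z)$ and
$$S_I(\phi)=\sum_{i\in I}(\phi(Z_i)-E\phi),\qquad S_k=S_{[1,k]},\qquad\|S_I\|_{\mathcal F}=\max_{\phi\in\mathcal F}|S_I(\phi)|.$$
Finally, $N_n$ is the largest number of points of $\mathcal S$ at mutual distances greater than $2h$. Thus $1\le N_n\le C/v$.

*Proof of Theorem 3.1.* Apply Lemma 3.4 below to $\Gamma=\mathcal S\times[-C_0,C_0]^2$, with $(d+2)\epsilon=1/8$. This reduces $\sup_\Gamma|S_n(\xi_{x,\alpha})|$ to a maximum over at most $Cv^{-1}n^{1/8}$ elements of $\mathcal K_1$.

We bound this maximum by Lemma 3.2 for narrow $n$, and by Lemma 3.3 for wide $n$. For a large constant $t$, it exceeds $t\lambda$ with probability at most $C(n\psi+n^{-9/8})$. Hence
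$$\sup_{\mathcal S}|\widehat g_l-E\widehat g_l|=O_{a.co}(a_n),\qquad l=1,2.\tag{3.2}$$

Moreover, $E\widehat g_l(x)=\int K(z)g_l(x-hz)\,dz\to g_l(x)$ uniformly on $\mathcal S$. Under (H7), Taylor's formula bounds the error by $Ch^m$. Since $\min_{\mathcal S}g_2>0$ and $a_n\to0$, the theorem follows from
$$\widehat r-r_n=\frac{(\widehat g_1-E\widehat g_1)-r_n(\widehat g_2-E\widehat g_2)}{\widehat g_2}.\qquad\square\tag{3.3}$$

The next three lemmas assume (H1)–(H6).

**Lemma 3.2.** *For each $A>0$ there is $C_A$ such that, for large narrow $n$, all $\omega\in[n^{-1},1]$ and all $\phi\in\mathcal K$ of size $\omega^2$,*
$$P(|S_n(\phi)|>C_A\omega\lambda)\le n^{-A}.$$

*Proof.* Cut $[1,n]$ into alternating blocks of length $L=\lceil\ln^3n\rceil$ and gaps of length $L'=\lceil\ln^2n\rceil$. The last piece may be shorter. For a piece $I$, let $\nu_I$ be the number of $i\in I$ with $X_i\in B$.

Fix $A\ge5$ and an integer $j>2A$. If $\nu_I>A'\ln n$, there are $j$ visits to $B$ with spacings at least $\lfloor A'\ln n/j\rfloor$. Majorize $1_B$ by a $(1/h)$-Lipschitz function with values in $[0,1]$ and mean at most $Cv$. Applying (2.1) $j-1$ times gives
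$$P(\nu_I>A'\ln n)\le L^j\big\{(Cv)^j+Cj^2h^{-1}n^{-aA'/j}\big\}\le n^{-A}$$
for large $A'$.

Let $U_I$ be $S_I(\phi)$ clipped to $[-\omega M,\omega M]$, where $M=A''b\ln n$. For large $A''$, we have $U_I=S_I(\phi)$ outside an event of probability $n^{-A}$. In particular, $|EU_I|\le C\omega b|I|n^{-A}$.

Put $\widetilde U_I=(U_I-EU_I)/\omega$. Then $|\widetilde U_I|\le2M$, and $|\widetilde U_I|\le Cb$ on $\{\nu_I\le1\}$. By (H5), $P(\nu_I\ge2)\le C|I|Lv^2$. Since clipping does not increase the variance, Lemma 5.1 gives $E\widetilde U_I^2\le C|I|v$.

Let $z$ satisfy $2|z|\mu M\le\frac14\ln n$. Use $|e^x-1-x-x^2/2|\le|x|^3e^{|x|}$ separately on $\{\nu_I\le1\}$ and $\{\nu_I\ge2\}$. As $v\le n^{-1/2}$, this yields
$$Ee^{z\mu\widetilde U_I}=1+\tfrac12z^2\mu^2E\widetilde U_I^2+O_z\big(\mu^2|I|v\,(\mu b+n^{-1/5})\big).\tag{3.4}$$

Because $\mu b\le C$, some fixed $z>0$ is allowed. Recall that $\mu^2nv=\mu\lambda=\ln n$. By Markov's inequality, the sum of independent copies of the $\widetilde U_I$ over the blocks, or over the gaps, exceeds $t\lambda$ in absolute value with probability at most $2n^{C_z-zt}$.

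Lemma 5.2(ii), with $\delta=\lambda$, transfers this bound to the dependent sums. The error is smaller than any power of $1/n$, since $\eta_{L'}\le Cn^{-a\ln n}$. Removing the clipping costs probability at most $n^{1-A}$. As $A$ is arbitrary, the lemma follows. □

**Lemma 3.3.** *Consider the wide $n$, and also the narrow $n$ if $\mu b\to0$ along them. There are random variables $V(\phi)=V_n(\phi)$, $\phi\in\mathcal K_1$, with $V(0)=0$ and the following properties.*

*(i) For all $A,\tau>0$ and all $\mathcal F\subset\mathcal K_1$ with $|\mathcal F|\le n^A$,*
$$P\Big(\max_{\mathcal F}|S_n(\phi)-V(\phi)|>\tau\lambda\Big)\le C_{A,\tau}(n\psi+n^{-5/4}).$$

*(ii) Let $W=V(\phi)+V(\phi')$, where $\phi,\phi'$ may depend on $n$ and $E(\phi+\phi')^2/v\to\varsigma^2>0$. Then, locally uniformly in $t>0$,*
$$P(\pm W>t\lambda)=n^{-t^2/(2\varsigma^2)+o(1)}+O(v^2n^{-5/4}).$$
*The upper bound holds as soon as $\limsup E(\phi+\phi')^2/v\le\varsigma^2$.*

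Since the sequences $\phi,\phi'$ are arbitrary, (ii) is uniform over families on which its hypothesis holds uniformly.

*Proof.* • *Wide $n$, part (i).* Fix a small $\epsilon>0$. Cut $[1,n]$ into alternating blocks of length $\lfloor n^{1-\epsilon}\rfloor$ and gaps of length $L'=\lfloor n^{1-6\epsilon}\rfloor$. There are $J\le Cn^\epsilon$ pieces. Put $M=\lambda n^{-\epsilon/4}$ and $M'=\lambda n^{-2\epsilon}$. Let $U_I(\phi)$ be $S_I(\phi)$ clipped to $[-M,M]$, and let $V(\phi)$ be the sum of the $U_I(\phi)$ over the blocks.

We claim that, for small $\epsilon$,
$$J^2n\Lambda\eta_{L'}/M'\le v^2n^{-5/4}.\tag{3.5}$$
This is clear for geometric coefficients. In (P), use $b\le C\lambda$, $v=\lambda^2/(n\ln n)$ and $\lambda\ge cn^{2/q}$. The left side is then at most
$$Cv^2n^{C\epsilon}n^{4-\theta}\lambda^{-11/2}\ln^3n\le Cv^2n^{C\epsilon+5-q-11/q}\ln^3n.$$
Since $q+11/q\ge2\sqrt{11}>13/2$, the claim follows.

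By Lemma 5.1, Lemma 5.3 applies with $\kappa=\epsilon/4$ to each block when $t\ge M/2$, and to each gap when $t\ge M'/2$. Therefore the probability that some piece has $\|S_I\|_{\mathcal F}>\tau\lambda/3$ is at most $Cn\psi$.

Next consider the event that two blocks have $\|S_I\|_{\mathcal F}>M$, or that two gaps have $\|S_I\|_{\mathcal F}>M'$. By Lemma 5.2(i) and (3.5), its probability is at most
$$C(n\psi\,n^{2q\epsilon})^2+Cn^{-5/4}\le Cn^{-5/4}.$$
Outside these events, $|S_n(\phi)-V(\phi)|\le2\tau\lambda/3+JM'\le\tau\lambda$ for all $\phi\in\mathcal F$.

• *Wide $n$, part (ii).* Integrating the bound of Lemma 5.3 over $t\ge M$ gives
$$\sum_{\text{blocks}}E\big(S_I(\phi)-U_I(\phi)\big)^2\le Cn\psi\lambda^qM^{2-q}\le\lambda^2n^{-1/2}.$$
Put $W_I=U_I(\phi)+U_I(\phi')$. The last bound and Lemma 5.1 give
$$\sum|EW_I|=o(\lambda),\qquad\sum\mathrm{Var}\,W_I=nE(\phi+\phi')^2+o(nv).$$
Also $\mu|W_I|\le2\mu M\to0$. Let $W^*$ be the sum of independent copies of the $W_I$. Expanding each moment generating function to second order, we get, for every real $z$,
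$$\frac1{\ln n}\ln Ee^{z\mu W^*}=\frac{z^2E(\phi+\phi')^2}{2v}+o(1).\tag{3.6}$$

Markov's inequality gives the upper bound for $W^*$. For the lower bound we use the Gärtner–Ellis theorem [5, Theorem 2.3.6]: if the limit in (3.6) is $z^2\varsigma^2/2$ for all $z$, then $W^*/\lambda$ obeys the large deviation principle with speed $\ln n$ and rate $t^2/(2\varsigma^2)$. Lemma 5.2(ii) with $\delta=M'$, together with (3.5), transfers both bounds to $W$.

• *Narrow $n$.* Use the partition of Lemma 3.2, and let $V(\phi)$ be the sum of the $S_I(\phi)$ over the blocks. Since $\mu b\to0$, relation (3.4) holds, with $\omega=1$, for every fixed $z$.

The gaps have total length $O(n/\ln n)$. So the moment generating function at $z\mu$ of the corresponding independent sum is bounded for every $z$. As in Lemma 3.2, it follows that $P(|S_n(\phi)-V(\phi)|>\tau\lambda)$ is smaller than any power of $1/n$, uniformly in $\phi$. This proves (i).

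For (ii), apply (3.4) to $\phi+\phi'$ on the blocks. Clipping changes the variance of a block by $O(L^2b^2n^{-A})$, so Lemma 5.1 gives (3.6) for the clipped sums. We conclude as above, using Lemma 5.2(ii) with $\delta=\lambda/\ln n$. Removing the clipping costs $n^{1-A}\le v^2n^{-5/4}$. □

**Lemma 3.4.** *For every $\tau>0$,*
$$\sum_nP\Big(\sup_{x,\alpha}|S_n(\xi_{x,\alpha}-\bar\xi_{x,\alpha})|>\tau\lambda\Big)<\infty.$$
*Moreover, let $0<\epsilon<1$. Any sets $\Gamma=\Gamma_n\subset\mathcal S\times[-C_0,C_0]^2$ have subsets $\Gamma'$ with at most $CN_nn^{(d+2)\epsilon}$ elements such that, for every $\tau>0$,*
$$\sum_nP\Big(\sup_\Gamma|S_n(\xi_{x,\alpha})|>\max_{\Gamma'}|S_n(\bar\xi_{x,\alpha})|+\tau\lambda\Big)<\infty.$$

*Proof.* We have $|\xi-\bar\xi|\le Cy^{-2}1_{\{y^{-2}>b\}}$. By (3.1), the first supremum has mean at most $Cn\lambda\psi$, and Markov's inequality proves the first assertion.

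Let $\Gamma'$ be a net of $\Gamma$ with mesh $hn^{-\epsilon}$ in $x$ and $n^{-\epsilon}$ in $\alpha$. It can be chosen with the stated cardinality, since $N_n$ cubes of side $4h$ cover $\mathcal S$.

Let $\Gamma''$ be a net of $\Gamma$ with mesh $n^{-4}$ and polynomial cardinality. Passing from $\Gamma$ to $\Gamma''$ changes $\sup|S_n(\bar\xi)|$ by $o(1)$. The differences between the functions indexed by $\Gamma''$ and their neighbours in $\Gamma'$ form a class $\mathcal F\subset\mathcal K$ of polynomial cardinality, whose elements have size $n^{-\epsilon}$.

For narrow $n$, apply Lemma 3.2 with $\omega=n^{-\epsilon/2}$. For wide $n$, Lemma 5.1 bounds the variances by $C\lambda^2n^{-\epsilon}$, so Lemma 5.3 applies with $t=\tau\lambda$. In both cases $P(\|S_n\|_{\mathcal F}>\tau\lambda)\le Cn\psi$. □

### 3.2. The exact constant

Put
$$\sigma^2(x)=\frac{g_2(x)-2r(x)g_3(x)+r^2(x)g_4(x)}{g_2^2(x)}\int K^2.$$

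**(H8)** At every point of $\mathcal S$, $g_3$ and $g_4$ are continuous and $\sigma>0$. In regime (E), $nh_n^d/(\ln n)^{1+2\beta}\to\infty$.

**Theorem 3.5.** *Under (H1)–(H6) and (H8), the series*
$$\sum_nP\left(\sup_{x\in\mathcal S}\frac{|\widehat r(x)-r_n(x)|}{\sigma(x)}>t\sqrt{\frac{2\ln(nN_n)}{nh_n^d}}\right)$$
*converges for $t>1$ and diverges for $t<1$.*

Here $N_n=1$ at a single point, and $N_n\asymp h_n^{-d}$ when $\mathcal S$ has nonempty interior. The constant involves only the law of $(X,Y)$, so it is the same as for independent observations.

*Proof.* Let $\xi_x=\xi_{x,\alpha}$ with $\alpha=(1,-r_n(x))/(\sigma(x)g_2(x))$. By (3.3),
$$nv\,\frac{\widehat r(x)-r_n(x)}{\sigma(x)}=\frac{g_2(x)}{\widehat g_2(x)}\,S_n(\xi_x),$$
and $\widehat g_2/g_2\to1$ uniformly and almost completely. By continuity and (3.1),
$$E\bar\xi_x^2=E\xi_x^2+O(\lambda^2\psi)=v(1+o(1))$$
uniformly on $\mathcal S$.

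Put $t_n=\sqrt{2\ln(nN_n)/\ln n}\in[\sqrt2,2]$ and $\pi_n=(nN_n)^{-t^2}$. We must study the event $\sup_x|S_n(\xi_x)|>tt_n\lambda$. On sets of polynomial cardinality, Lemmas 3.3(i) and 3.4 let us replace $S_n(\xi_x)$ by $V(\bar\xi_x)$. The cost is a summable probability and an arbitrarily small change of $t$.

Let $t>1$. By Lemmas 3.4 and 3.3(ii), it is enough to sum
$$CN_nn^{(d+2)\epsilon}\big(\pi_nn^{o(1)}+v^2n^{-5/4}\big).$$
This series converges for small $\epsilon$.

For divergence we may assume $1/\sqrt2<t<1$. Take $N_n$ points of $\mathcal S$ at mutual distances greater than $2h$, and let $A_x=\{V(\bar\xi_x)>tt_n\lambda\}$. For distinct points the supports are disjoint, so $E(\bar\xi_x+\bar\xi_{x'})^2=2v(1+o(1))$. Lemma 3.3(ii), used at the level $2tt_n$ for pairs, gives
$$P(A_x)\ge\pi_nn^{o(1)}-Cv^2n^{-5/4},\qquad P(A_x\cap A_{x'})\le\pi_n^2n^{o(1)}+Cv^2n^{-5/4}.$$
We have $n^{-t^2}\le N_n\pi_n\le n^{1-2t^2}$ and $N_n^2v^2\le C$. Bonferroni's inequality therefore gives $P(\bigcup_xA_x)\ge n^{-t^2+o(1)}$, which is not summable. □

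### 3.3. Necessity of the bandwidth condition

**Theorem 3.6.** *Let $\mathcal S$ have nonempty interior, and assume (H3) and (H4). Fix a regime of (H1) and its parameters, and suppose that (H6) fails. Then there is a sequence satisfying (H1), (H2) and (H5), with $f_X,g_1,\dots,g_4$ constant on $\mathcal O$, such that*
$$\sum_nP\Big(\sup_{\mathcal S}|\widehat r-r|>Ma_n\Big)=\infty\qquad\text{for every }M>0.$$

Here $r_n=r$ on $\mathcal S$ for large $n$, so the failure is not caused by bias.

*Proof.* • *Construction.* In (G) and (E) we may assume $a\ge2$. In (P), if $\theta(1-4/s)<2$, increase $s$ until equality holds. Then $p<4$, so (H6) still fails. We may thus assume $2\theta/s\le\theta/2-1$.

Choose a tail function $G(k)=P(T\ge k)$, $k\ge1$, and nondecreasing levels $w(k)\ge1$ as follows.

| | $G(k)$ | $w(k)$ |
|---|---|---|
| (P) | $k^{-\theta-1}$ | $1$ for $k=1$, and $2k^{\theta/s}$ for $k\ge2$ |
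| (G) | $e^{-a(k-1)}$ | $(e^{ak}/k)^{1/s}$ |
| (E) | $e^{-a(k-1)}$ | $k^\beta$ |

In (E) we have $\beta>0$, because (H3) holds and (H6) fails. Put $\rho(k)=G(k)^{1/(2d)}$.

Regard a cube containing $\mathcal O$, of side at least one, as a torus. Take three independent i.i.d. sequences: $T_j$ with tail $G$, $U_j$ uniform on the torus, and $\zeta_j$ uniform on $[0,1]^d$.

Say that $j$ *covers* $i$ if $j\le i<j+T_j$. Since $ET<\infty$, finitely many indices cover $i$. Let $J(i)$ be the one with the largest $T_j$, ties going to the latest, and put $T_i^*=T_{J(i)}$. Define
$$X_i=U_{J(i)}+\rho(T_i^*)\zeta_i\quad\text{(on the torus)},\qquad Y_i=w(T_i^*)^{-1/2}.$$

• *The hypotheses.* The sequence is stationary and bounded, and $X_i$ is uniform and independent of $Y_i$. Since $P(T_i^*=k)\le kP(T=k)$, the tail condition of (H1) holds.

Delete the indices $j\le0$ from the construction. The resulting values at times $i\ge k\ge1$ are independent of $(Z_i)_{i\le0}$. They agree with the original values except with probability at most $\sum_{l>k}G(l)$. By boundedness, (2.1) holds with $\eta_k\le C\sum_{l>k}G(l)$, as required.

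Given $(T_j)$, the density of $(X_0,X_k)$ is at most $C\rho(T_0^*)^{-d}$. So (H5) follows from $E[\Omega_0^2\rho(T_0^*)^{-d}]<\infty$. In (P) this expectation is bounded by $C\sum k^{-3/2}$. In the other regimes it is bounded by $C\sum ke^{-ak/2}$.

Finally, $Y$ is not constant, and $r$ is its mean with weights $Y^{-2}$. Hence $r-w(k)^{-1/2}\ge c_0>0$ for large $k$.

• *One long run makes the estimator fail.* Let $F_n=\{\sup_{\mathcal S}|\widehat r-r|>Ma_n\}$, and suppose that $\sum P(F_n)<\infty$. For a large constant $M_1$, let $k_n$ be the least $k$ such that
$$kw(k)\ge M_1\lambda\qquad\text{and}\qquad G(k)\le n^{-2}.$$
Then $k_n\to\infty$ and $k_n\le n/2$. Also $\rho(k)^d\le1/n=o(h^d)$ for $k\ge k_n$.

Fix $z_0$ with $K(z_0)>0$, and a closed cube $Q_0$ in the interior of $\mathcal S$. Condition on $(T_j,U_j)=(k,u)$, where $1\le j\le n/2$, $k\ge k_n$ and $u\in Q_0$. Put $x=u+hz_0$, $I=[j,j+k)\cap[1,n]$ and $K_i=K((x-X_i)/h)$.

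Let $Z'$ be obtained by resetting $T_j=1$ and redrawing $U_j$. Primes will refer to $Z'$. On $[1,n]\setminus I$ it agrees with $Z$. Its law is that of the original sequence conditioned on $\{T_j=1\}$, an event of fixed positive probability. Consequently, with probability at least $1/2$, all of the following hold.

1. The event $F_n$ does not occur for $Z'$.
2. $\sum_{i\le n}Y_i'^{-2}|K_i'|\le Cnv$ and $\sum_{i\in I}Y_i'^{-2}|K_i'|\le C|I|v$.
3. No index $j'\ne j$ with $T_{j'}\ge k_n$ covers a point of $[1,n]$.

Indeed, the first statement uses $P(F_n)\to0$, and the second uses Markov's inequality. The third fails with probability at most $nG(k_n)+E[T;T\ge k_n]\to0$.

On this event, $J(i)=j$ and $K_i\ge K(z_0)/2$ for $i\in I$. Hence
$$D_I:=\sum_{i\in I}Y_i^{-2}K_i\ge c|I|w(k)\ge cM_1\lambda.$$
Put $D=\sum_{i\le n}Y_i^{-2}K_i$ and $H=\sum_{i\le n}(Y_i-r)Y_i^{-2}K_i$, so that $\widehat r(x)-r=H/D$ when $D\neq0$. Statements 1 and 2 give $|H'|\le CM\lambda$. It follows that
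$$|H|\ge c_0D_I-CM\lambda-C|I|v,\qquad Ma_n|D|\le Ma_nD_I+CM\lambda.$$
For large $M_1$, we obtain $|H|>Ma_n|D|$. So $F_n$ occurs; if $D=0$, it occurs because $r>Ma_n$.

By statement 3, the events obtained for different $j$ are disjoint. Therefore $P(F_n)\ge cnG(k_n)$.

• *Divergence.* In (P) and (G), the definition of $k_n$ gives $G(k_n)\ge c\min(n^{-2},\psi_n)$. This minimum is eventually nonincreasing. Convergence of $\sum n\min(n^{-2},\psi_n)$ would therefore make it $o(n^{-2})$, and hence eventually equal to $\psi_n$. Then (H6) would hold, a contradiction.

In (E), monotonicity provides infinitely many intervals $[n_0/2,n_0]$ on which $\lambda_n=o((\ln n)^{1+\beta})$. On them $G(k_n)\ge cn^{-2}$, so each contributes a positive constant to $\sum P(F_n)$. This is again a contradiction. □

## 4. Examples

Substituting two standard bandwidths into (H6) gives the following exact criteria.

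| Bandwidth | (P) | (G) | (E) |
|---|---|---|---|
| $h_n^d=n^{-\gamma}$, $0<\gamma<1$ | $p\ge4/(1-\gamma)$ | $s>4/(1-\gamma)$ | always |
| $h_n=(\ln n/n)^{1/(2m+d)}$ | $p\ge4+2d/m$ | $s>4+2d/m$ | always |

Under (H7), the second row yields the rate $(\ln n/n)^{m/(2m+d)}$. For $d=1$, $h_n=n^{-1/5}$ and bounded $1/Y$, the criterion in (P) is $\theta\ge4$.

Taking $Y\equiv1$ in (3.2) gives the same rate for the kernel density estimator when $\theta\ge3+2d/m$, under (H2), (H4), (H5) and (H7). For such stationary sequences, this removes the loss in the almost sure rates of [16, Theorems 2 and 3]. The same exponent is quoted in [16] from work of Ango Nze and Doukhan on absolutely regular sequences.

## 5. Appendix

Hypotheses (H1)–(H6) are in force.

**Lemma 5.1.** *Uniformly in $k\ge1$, $\omega\in(0,1]$ and $\phi\in\mathcal K$ of size $\omega$,*
$$E\phi^2\le C\omega^2v,\qquad\mathrm{Var}\,S_k(\phi)=kE\phi^2+o(k\omega v).$$

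*Proof.* By (H2), $E\phi^2\le C\omega^2v$ and $E|\phi|\le C\omega v$. It remains to show that $\sum_{i\ge1}c_i=o(\omega v)$, where $c_i=|\mathrm{Cov}(\phi(Z_0),\phi(Z_i))|$. If $Y^{-2}$ has all moments, we use a large finite $s$.

For $R\ge1$, put $\phi^R(u,y)=\phi(u,y\vee R^{-1/2})$. This function is bounded by $CR$ and is $CR^{3/2}/v$-Lipschitz. Also $\|\phi^R\|_2\le Cv^{1/2}$ and $\|\phi-\phi^R\|_2\le CR^{1-s/2}$. By (2.1) and the Cauchy–Schwarz inequality,
$$c_i\le CR^{5/2}\eta_i/v+Cv^{1/2}R^{1-s/2}.\tag{5.1}$$

In (P), take $R=i^{(\theta-3)/3}$ and $\delta=(\theta-3)/6$. Since $(s-2)(\theta-3)\ge12$, we get $c_i\le C(i^{-3-\delta}/v+v^{1/2}i^{-2})$. Also $c_i\le C\omega^2v^2$ by (H5). Splitting the sum at $\tau/(\omega v)$ gives
$$\sum_ic_i\le C\omega v\big(\tau+\tau^{-2-\delta}v^\delta+\tau^{-1}v^{1/2}\big).$$
Let $\tau\to0$ slowly enough.

In (G) and (E), take $R=e^{ai/5}$ in (5.1). This gives $c_i\le Ce^{-ai/5}/v$. For $4<s'<s$, Hölder's inequality and (H5) give $c_i\le C\omega^2v^{2-4/s'}$. Take the geometric mean of these two bounds, with a small weight on the first, and sum over $i$. □

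**Lemma 5.2.** *Let $U_1,\dots,U_J$ be $\Lambda_0$-Lipschitz functions of the observations in intervals $I_1,\dots,I_J\subset[1,n]$ at mutual distances at least $k\ge1$. Let $t\in\mathbb R$ and $\delta>0$.*

*(i) We have*
$$P(U_1>t+\delta,\,U_2>t+\delta)\le P(U_1>t)P(U_2>t)+(|I_1|+|I_2|)\Lambda_0\eta_k/\delta.$$

*(ii) Let $W=\sum U_j$, and let $W^*$ be the sum of independent copies of the $U_j$. With $\Delta=CJn\Lambda_0\eta_k/\delta$,*
$$P(W^*>t+\delta)-\Delta\le P(W>t)\le P(W^*>t-\delta)+\Delta.$$

*Proof.* For (i), apply (2.1) to $\varphi(U_1)$ and $\varphi(U_2)$, where $\varphi$ rises linearly from $0$ to $1$ on $[t,t+\delta]$.

For (ii), we use characteristic functions as in [7]. Factoring out one interval at a time, (2.1) gives
$$|Ee^{izW}-Ee^{izW^*}|\le4Jn\Lambda_0|z|\eta_k.$$
Let $\zeta$ be an independent variable with a smooth density supported in $[-1/2,1/2]$. By Fourier inversion, the distribution functions of $W+\delta\zeta$ and $W^*+\delta\zeta$ differ by at most
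$$CJn\Lambda_0\eta_k\int|Ee^{iz\delta\zeta}|\,dz\le\Delta.$$
Since $|\delta\zeta|\le\delta/2$, the assertion follows. □

**Lemma 5.3.** *Fix $\kappa,A>0$, and let $n$ be large and wide. Suppose that $k\le n$, that $\mathcal F\subset\mathcal K$ has at most $n^A$ elements, and that*
$$t\ge\lambda n^{\kappa-1/(2q)},\qquad\max_{j\le k}\max_{\phi\in\mathcal F}\mathrm{Var}\,S_j(\phi)\le t^2n^{-\kappa}.\tag{5.2}$$
*Then*
$$P(\|S_k\|_{\mathcal F}>t)\le C_{\kappa,A}\,k\,e(t),\qquad\text{where }e(t)=\psi\,(\lambda/t)^q.$$

*Proof.* All the sums below are bounded by $Cnb\le n^2$. We may therefore restrict to $t\le n^2$, and then $e(t)\ge cn^{-2q}$. In (P), $e(t)\asymp(b/t)^q$, and (5.2) and (3.1) give $b/t\le Cn^{-\kappa-1/q}$.

• *Step 1: a class stable under smoothing.* In (G), let $\mathcal U=\mathcal K$. In (P), we enlarge $\mathcal K$ as follows.

Let $C_1b$ bound the functions of $\mathcal K$, and put $\chi(z)=\min\{1,(2-z)_+\}$. For $\rho>0$ and a set $D\subset\mathcal S$ of one or two points, define
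$$\chi_{D,\rho}(u,y)=\chi\big(\min\{\mathrm{dist}(u,D),y\}/\rho\big),\qquad\gamma_{D,\rho}=C_1b\,\chi_{D,\rho}.$$
Let $\mathcal U$ consist of $\mathcal K$ and all the $\gamma_{D,\rho}$. Each $\phi\in\mathcal U$ comes with a set $D$; for $\phi\in\mathcal K$, it is the set of centres of the two kernels.

Put $\phi_\rho=\phi\,(1-\chi_{D,\rho})$. Then
$$|\phi-\phi_\rho|\le\gamma_{D,\rho},\qquad\mathrm{Lip}\,\phi_\rho+\mathrm{Lip}\,\gamma_{D,\rho}\le Cb/\rho.\tag{5.3}$$
To check the Lipschitz bound, first let $\phi\in\mathcal K$. If $\rho\ge h$, then $\phi_\rho=0$. If $\rho<h$, then $\phi_\rho$ vanishes for $y\le\rho$, and $\phi$ is $Cb/\rho$-Lipschitz on $\{y\ge\rho\}$. Now let $\phi=\gamma_{D,\rho'}$. Then $\phi_\rho=0$ if $2\rho'\le\rho$, and otherwise $\phi$ is itself $Cb/\rho$-Lipschitz.

For small $\rho$, we have $P(Y\le2\rho)\le C\rho^2$. Hence (H2) gives $E\chi_{D,\rho}\le C\rho$. By (H5) and (2.1), the covariance of $\chi_{D,\rho}$ at lag $i\ge1$ is at most $C\min(\rho^2,\rho^{-1}i^{-3})$ in absolute value. These bounds extend to all $\rho$ by enlarging $C$. Summing over the lags gives
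$$E\gamma_{D,\rho}\le Cb\rho,\qquad\mathrm{Var}\,S_j(\gamma_{D,\rho})\le Cjb^2\rho.\tag{5.4}$$

Call $(\mathcal F,k,t)$ *$\kappa$-admissible* if $\mathcal F\subset\mathcal U$, $k\le n$, $t\le n^2$ and (5.2) holds. Taking suprema over $\kappa$-admissible triples with $|\mathcal F|\le H$, define
$$Q(\kappa,H)=\sup P(\|S_k\|_{\mathcal F}>t),\qquad R(\kappa,H)=\sup\frac{P(\|S_k\|_{\mathcal F}>t)}{k\,e(t)}.$$
Both are nonincreasing in $\kappa$. By (3.1) and (5.2),
$$R\le Cn^{2q},\qquad Q\le Cn^{-1/2}R.\tag{5.5}$$

• *Step 2: reduction to two separated intervals.* Fix a $\kappa$-admissible triple with $|\mathcal F|\le H$. Put $\ell=\lfloor t/(8C_1b)\rfloor$ in (P). In (G), put $\ell=\lceil A'\ln n\rceil$ with $A'$ large.

At level $j\ge0$, cut $[1,k]$ into consecutive intervals of length $L_j=2^j\ell$, the last possibly shorter. Stop at the first level with a single interval. Call an interval $I$ of level $j$ *bad* if
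$$\|S_I\|_{\mathcal F}>\delta_j:=\frac t{8(j+1)^2}.$$
Call two intervals of the same level a *pair* if their ranks differ by $2$ or $3$. There are at most $2k/L_j$ pairs at level $j$, and the members of a pair are at distance at least $L_j$.

Suppose that no pair has two bad members. Two consecutive intervals of level $j+1$ consist of at most four intervals of level $j$. The bad ones among these lie in two consecutive intervals. Discarding the others changes the norm of the sum by at most $2\delta_j$.

Descend in this way to level $0$. Since $2\sum_j\delta_j<t/2$, the inequality $\|S_k\|_{\mathcal F}>t$ forces $\|S_I\|_{\mathcal F}>t/4$ for some interval $I$ of level $0$.

In (P) this is impossible, because $\|S_I\|_{\mathcal F}\le2C_1b\ell\le t/4$. In (G), we have $\|S_I\|_{\mathcal F}\le C\sum_{i\in I}(1+Y_i^{-2})$. The triangle inequality in weak $L^s$ then bounds the probability of this alternative by
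$$C\sum_I(|I|/t)^s\le Ck\ell^{s-1}t^{-s}\le Ck\,e(t).$$

• *Step 3: decoupling a pair.* Fix $0<\kappa'<\kappa$. Consider a pair $I,I'$ at level $j$, and write $L=L_j$ and $\delta=\delta_j$. Note that $\delta/12\ge t/\ln^3n$. So $(\mathcal F,|I|,\delta/12)$ is $\kappa'$-admissible.

In (P), take $\rho=c\delta/(Lb)$, with $c$ so small that $2L\,E\gamma_{D,\rho}\le\delta/4$. Let $\mathcal F_\rho$ and $\mathcal G$ be the sets of the functions $\phi_\rho$ and $\gamma_{D,\rho}$ attached to $\phi\in\mathcal F$. By (5.3),
$$\big|\,\|S_I\|_{\mathcal F}-\|S_I\|_{\mathcal F_\rho}\big|\le\|S_I\|_{\mathcal G}+\delta/4.$$
Put $T_I=\|S_I\|_{\mathcal F_\rho}+\|S_I\|_{\mathcal G}$, which is a $Cb/\rho$-Lipschitz function of the observations in $I$. If $I$ is bad, then $T_I>3\delta/4$. If $T_I>\delta/2$, then $\|S_I\|_{\mathcal F}$ or $\|S_I\|_{\mathcal G}$ exceeds $\delta/12$.

By (5.4), the variances on $\mathcal G$ are at most $Cb\delta\le(\delta/12)^2n^{-\kappa'}$. Thus $(\mathcal G,|I|,\delta/12)$ is also $\kappa'$-admissible, and $|\mathcal G|\le H$. Consequently,
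$$P(T_I>\delta/2)^2\le C|I|\,e(t)(\ln n)^{3q}\,Q(\kappa',H)R(\kappa',H).\tag{5.6}$$

By Lemma 5.2(i), the probability that both members of the pair are bad is at most
$$\tfrac12P(T_I>\delta/2)^2+\tfrac12P(T_{I'}>\delta/2)^2+C(Lb/\delta)^2\eta_L.$$
Summed over all pairs and levels, the last term contributes at most
$$Ck\ell^{-\theta-1}\sum_j(j+1)^42^{j(1-\theta)}\le Ck\,e(t).$$

In (G), use $T_I=\|S_I\|_{\mathcal F}$, for which (5.6) is immediate. Its Lipschitz constant is at most $Cn^2$. So the errors from Lemma 5.2(i) total at most $Cn^5e^{-a\ell}$, which is at most $Ce(t)$ when $A'$ is large.

Each interval belongs to at most four pairs, and there are at most $C\ln n$ levels. In both regimes we have proved
$$R(\kappa,H)\le C+C(\ln n)^{3q+1}\,Q(\kappa',H)R(\kappa',H),\tag{5.7}$$
with $C$ independent of $H$.

• *Step 4: iteration.* Call a sequence $H=H_n$ *good* if, for every $\kappa>0$, there is $c>0$ with $Q(\kappa,H)=O(n^{-c})$. By Chebyshev's inequality, $H=1$ is good.

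Suppose that $H$ is good, and let $c$ correspond to $\kappa/2$. Apply (5.7) along $\kappa=\kappa_0>\dots>\kappa_i=\kappa/2$. Each step gives
$$R(\kappa_j,H)\le C+n^{-c/2}R(\kappa_{j+1},H).$$
With $i>4q/c$, the first bound in (5.5) yields $R(\kappa,H)=O(1)$. The second then yields $Q(\kappa,H)=O(n^{-1/2})$.

Splitting a class into $\lceil n^{1/4}\rceil$ parts now shows that $H\lceil n^{1/4}\rceil$ is good. After finitely many repetitions, $n^A$ is good. Hence $R(\kappa,n^A)=O(1)$, which is the assertion. □
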